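# Quadrature Penalty Methods on Long Horizons: a Spurious Turnpike and the Sharp Mesh Condition for Low-Thrust Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes Neuenhofen's quadrature penalty method (QPM) of degree $p$ for low-thrust problems, when the horizon $T$ grows while the mesh size $h$ shrinks.

We present three results. First, for volume-preserving dynamics, global minimizers leave the true motion once $T\gg h^{-p}$. If the invariant region contains an equilibrium, they rest near equilibria for all but a time $O(h^{-p})$, whatever the penalty parameter. Second, for periodic dynamics such as Kepler motion, we identify the problem that QPM solves in the limit. It has relaxed dynamics and an explicit running cost that is absent from the original problem. Third, some penalty parameter yields convergence on this problem class if and only if $Th^p\to0$. A change of the quadrature weights relaxes this condition to $Th^{2p}\to0$.

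## 1 Introduction

### 1.1 Motivation

QPM [1] minimizes the objective plus a multiple of the squared residual of the dynamics. With more than $p$ quadrature points per interval, the residual usually cannot vanish. Its smallest value depends on where the trajectory is, so the optimizer may gain by moving to a region where this value is lower. *How long can the horizon be before this happens, and what does the method compute then?*

Consider the oscillator $\dot y=(-y_2,y_1)$, $y(0)=a$, for which QPM is a convex quadratic program. Gauss collocation keeps $|y_h|=|a|$ at all mesh points. For QPM, Theorem 2 below gives

$$|y_h(\sigma T)|\to|a|\,\frac{\cosh(\beta(1-\sigma))}{\cosh\beta}\quad\text{if }\ \kappa_ph^pT\to\beta,\qquad \kappa_p:=\frac{p!}{(2p)!\sqrt{2p+1}} .$$

For $p=2$, twenty intervals per revolution and one hundred revolutions, this limit formula leaves one fifth of the amplitude. The residual nevertheless tends to zero, so it gives no warning.

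### 1.2 Problem Statement

We consider

$$\min\ M(y(0),y(T))\quad\text{s.t.}\quad b(y(0),y(T))=0,\quad \dot y=f(y)+\tfrac1T\,g(y)u,\quad y(t)\in Y,\quad u(t)\in U. \tag{1}$$

Here $T\ge1$, $n\ge2$, and $Y\subset\mathbb R^n$ and $U\ni0$ are compact boxes. The factor $1/T$ is the usual low-thrust scaling, and $g=0$ is allowed. We write $\varphi_t$ for the flow of the drift $f$.

Let $T=Nh$ and $t_i=ih$. A *candidate* consists of a continuous piecewise polynomial $y_h$ of degree $p$ and a piecewise polynomial $u_h$ of degree $p-1$. As in [1], the bounds are imposed on each interval at the Chebyshev–Gauss–Lobatto points of a fixed degree $m\ge p$. The nodes $x_i:=y_h(t_i)$ then lie in $Y$, and candidates are uniformly bounded. The mean $\bar u_i$ of $u_h$ on $[t_i,t_{i+1}]$ lies in $U$, because Clenshaw–Curtis weights are positive [16].

Let the quadrature rule be a probability measure $\alpha$ on $[0,1]$, and put

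$$R_i(\tau):=\big(\dot y_h-f(y_h)-\tfrac1Tg(y_h)u_h\big)(t_i+h\tau),\qquad r_i:=\|R_i\|_{L^2(\alpha)},\qquad Q:=h\sum_{i=0}^{N-1}r_i^2 .$$

With a penalty parameter $\omega>0$, QPM solves

$$\min_{\text{candidates}}\ M(x_0,x_N)+\frac1{2\omega}\big(Q+|b(x_0,x_N)|^2\big). \tag{2}$$

Let $\ell$ be the monic Legendre polynomial of degree $p$ on $[0,1]$. The analysis is governed by

$$F(x):=\frac{d^{p+1}}{dt^{p+1}}\varphi_t(x)\Big|_{t=0},\qquad V:=|F|^2,\qquad \eta:=\frac{h^p}{p!}\,\|\ell\|_{L^2(\alpha)} .$$

For *standard QPM*, meaning Gauss quadrature with $q>p$ points or exact integration, we have $\eta=\kappa_ph^p$.

### 1.3 Literature Review

Integral penalties go back to Balakrishnan [3], and Hager [4] studied them with finite elements. Neuenhofen and Kerrigan [1, 2] prove convergence of the optimality gap and of the residual. Their horizon is fixed, so our results do not contradict theirs. Chung, Krueger and Liu [5] prove error bounds for least-squares finite elements for initial value problems when the Lipschitz constant is small relative to $1/T$.

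Related effects have been observed. Least-squares methods for the Helmholtz equation are dissipative [6]. Rohrhofer et al. [7] show empirically that neural networks trained on a residual are drawn to equilibria on long horizons. Sharma et al. [8] document suboptimality caused by drift of invariants in Runge–Kutta transcriptions. We know of no earlier analysis of (2) in the joint limit $h\to0$, $T\to\infty$.

Our repair is close in spirit to the residual-regularized collocation of Nie and Kerrigan [9]. The integrator in [10] minimizes the residual one interval at a time and is not covered here.

The proofs borrow three ideas. The isoperimetric growth of reachable sets in incompressible flows comes from [11, 12]. Averaged control systems are treated in [13, 14]. The tracking rule in Section 5.3 is the extremal aiming of Krasovskii and Subbotin [15].

### 1.4 Contributions

Theorem 1 proves breakdown beyond the horizon $1/\eta$ without any integrability or ergodicity assumption. Theorem 2 gives the limit problem up to that horizon. Theorem 3 gives the necessary and sufficient mesh condition, and Corollary 4 gives the repair.

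## 2 All Assumptions

Assumptions (A.1) and (A.2) hold throughout. Constants $C,c>0$ do not depend on $h,T,\omega,\alpha$.

### (A.1) Smooth Data

The functions $f,g$ are smooth with compact support, and $M,b$ are continuous. Compact support is no restriction, since candidates are uniformly bounded.

### (A.2) Quadrature

The rule $\alpha$ is exact for polynomials of degree $2p-1$. Limits are taken along sequences of parameters $(h,T,\omega,\alpha)$ with

$$\varepsilon:=h+h^{2p}/\eta\to0 .$$

Standard QPM satisfies this whenever $h\to0$.

### (A.3) Conservative Drift

The set $D\subset\operatorname{int}Y$ is the closure of a connected Lipschitz domain, $\varphi_t(D)=D$ for all $t$, and $\operatorname{div}f=0$ on $D$.

For a Hamiltonian drift, one can take a compact component of a regular sublevel set. Such a component always contains an equilibrium.

### (A.4) Periodic Drift

On an open set $O\subset Y$ there is a smooth proper submersion $H:O\to H(O)\subset\mathbb R^{n-1}$ whose fibres are periodic orbits of $f$. We have $b=y(0)-a$ with $a\in O$, and $M=\bar M(H(y(T)))$ whenever $y(T)\in O$.

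Let $\langle\cdot\rangle_E$ denote the time average over the orbit $H^{-1}(E)$. Let $\mathcal U(E)$ be the compact convex set of all $\langle H'gu\rangle_E$, where $u$ is a measurable $U$-valued function on the orbit. The *averaged problem* is

$$\min\ \bar M(E(1))\quad\text{s.t.}\quad E(0)=H(a),\quad E'(\sigma)\in\mathcal U(E(\sigma))\ \text{ a.e. on }[0,1]. \tag{3}$$

It is the classical limit of (1) as $T\to\infty$ [13, 14]. Let $\mathcal R$ be the closure of the set of points that this inclusion reaches from $H(a)$ at times $\sigma\le1$. We assume that $\mathcal R\subset\operatorname{int}\mathcal C$ for a compact convex $\mathcal C\subset H(O)$, and we put $K:=H^{-1}(\mathcal C)$.

Examples are planar oscillators, and Kepler motion with $H$ a chart of orbital elements and the force smoothed near the centre.

## 3 Main Results

### 3.1 The Spurious Turnpike

Call a candidate *anchored in $D$* if some pair $(a,a')\in D\times D$ gives $M+|b|^2/(2\omega)$ a value no larger than $(x_0,x_N)$ does. This holds if $x_0,x_N\in D$. It holds for every candidate if some zero of $b$ in $D\times D$ minimizes $M$ on $Y\times Y$.

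**Theorem 1.** *Let (A.3) hold. Consider global minimizers of (2) that are anchored in $D$, with arbitrary $\omega>0$.*

*(a) Suppose $D$ contains an equilibrium. For every $\delta>0$ there is $C_\delta$ such that, for sufficiently small $\varepsilon$ and all $T$,*
$$h\cdot\#\{i:|f(x_i)|\ge\delta\}\le C_\delta/\eta .$$

*(b) If $\eta T\to\infty$, then every invariant probability measure $\mu$ on $D$ satisfies*
$$\limsup\ \frac1N\sum_{i<N}V(x_i)\le\int V\,d\mu .$$

Proof: in Section 5.2.

Along a feasible trajectory of (1), a Hamiltonian $\mathcal H$ of the drift changes by at most $\max_{Y\times U}|\nabla\mathcal H\cdot gu|$. If the initial energy is farther than this from every critical value, then all feasible trajectories stay away from the equilibria. For $T\gg h^{-p}$, standard QPM spends almost the whole horizon next to them. Part (b) also applies when there is no equilibrium, as in Kepler motion.

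### 3.2 The Limit Problem

Under (A.4), define

$$\bar V(E):=\langle V\rangle_E,\qquad G(E):=\langle H'H'^{\mathsf T}\rangle_E,\qquad L(E,\xi):=\min_{\zeta\in\mathcal U(E)}(\xi-\zeta)^{\mathsf T}G(E)^{-1}(\xi-\zeta).$$

The discretization enters through two numbers:

$$\nu_h:=2\omega T+\eta^2T^2,\qquad \lambda_h:=\eta^2T^2/\nu_h .$$

For curves $E\in W^{1,2}([0,1];\mathcal C)$ with $E(0)=H(a)$, let

$$I(E):=(1-\lambda)\,\bar M(E(1))+\lambda\int_0^1\bar V(E)\,d\sigma+\frac1\nu\int_0^1L(E,E')\,d\sigma .$$

For $\nu=0$, the last term stands for the constraint $E'\in\mathcal U(E)$. Thus $\nu=\lambda=0$ gives (3). Let $E_h$ be the piecewise linear interpolant of the values $H(x_i)$ at $\sigma_i:=i/N$.

**Theorem 2.** *Let (A.4) hold, and let $T\to\infty$, $\nu_h\to\nu<\infty$ and $\lambda_h\to\lambda$. If $\nu=0<\lambda$, assume also $\eta T/h\to\infty$. Consider minimizers of (2) among the candidates whose nodes lie in $K$.*

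*(a) The curves $E_h$ are relatively compact in the uniform norm, and every limit minimizes $I$. The exactly integrated squared residual tends to zero.*

*(b) If $\nu=0$, these minimizers are eventually the global minimizers of (2).*

*(c) If $\lambda\nu>0$ and $\nabla\bar V(H(a))\ne0$, then no minimizer of $I$ satisfies the averaged dynamics.*

Proof: in Section 5.3.

Some remarks follow.

- When the limit lies in $\operatorname{int}\mathcal C$, the restriction to $K$ is eventually inactive. The theorem then describes local minimizers of (2).
- For the oscillator in Section 1.1, $\omega$ is irrelevant and we may take $\omega=1/T$. With $H=|y|$ we get $\nu I=\int(E'^2+\beta^2E^2)$, whose minimizer is the stated profile.
- Part (c) applies to every Kepler ellipse. The symmetry $q(t)\mapsto cq(c^{-3/2}t)$ of the position $q$ multiplies $\langle|q^{(j)}|^2\rangle$ by $c^{2-3j}$. Since $V=|q^{(p+1)}|^2+|q^{(p+2)}|^2$, the derivative of $\bar V$ along this scaling is negative. The extra running cost rewards higher orbits.

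### 3.3 The Sharp Mesh Condition

Call a parameter sequence with $T\to\infty$ *consistent* if the following holds for every problem satisfying (A.1) and (A.4): global minimizers of (2) eventually have their nodes in $K$, and the uniform distance from $E_h$ to the solution set of (3) tends to zero.

**Theorem 3.**

*(a) If $\omega T\to0$ and $\eta^2T/\omega\to0$, the sequence is consistent.*

*(b) A consistent sequence satisfies $\eta T\to0$ and $\omega T\to0$. If moreover $\eta T/h\to\infty$, it satisfies $\eta^2T/\omega\to0$.*

*In particular, a consistent choice of $\omega$ exists if and only if $\eta T\to0$, and then $\omega=\eta$ is one.*

Proof: in Section 5.4.

Standard QPM therefore needs $N\gg T^{1+1/p}$ intervals. Other weights reduce this to $N\gg T^{1+1/(2p)}$.

**Corollary 4.** *Let $T\to\infty$ and $Th^{2p}\to0$. Let $\alpha_j$ be the $j$-point Gauss rule, and let $q>p$. Then the choice*
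$$\alpha=(1-\tfrac1T)\,\alpha_p+\tfrac1T\,\alpha_q,\qquad \omega=\kappa_ph^p/\sqrt T$$
*is consistent, and the exactly integrated squared residual tends to zero.*

Proof: Since $\ell$ vanishes at the nodes of $\alpha_p$, we have $\eta=\kappa_ph^p/\sqrt T=\omega$. Both $\eta T$ and $h^{2p}/\eta$ are constant multiples of $\sqrt{Th^{2p}}$. Apply Theorem 3(a) and Theorem 2(a),(b). ∎

## 4 Fundamental Lemma

All proofs rest on one observation. On each interval, the penalty splits into the price of leaving the dynamics and the running cost $\eta^2V$. Define the *defect* and the *slack* by

$$d_i:=\frac{x_{i+1}-\varphi_h(x_i)}h,\qquad s_i:=d_i-\tfrac1Tg(x_i)\bar u_i .$$

A *piece* is a state–control polynomial pair on one interval, and $r$ denotes the $L^2(\alpha)$-norm of its residual.

**Lemma 5 (Fundamental Lemma).** *For sufficiently small $h$:*

*(a) Every candidate satisfies*
$$\sqrt{|s_i|^2+\eta^2V(x_i)}\le(1+Ch)\,r_i+C(h/T+\varepsilon\eta),\qquad \|R_i\|_{L^2(0,1)}\le C(r_i+h^p+h/T).$$

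*(b) For any $x$ and $|d|\le1$, there is a piece from $x$ to $\varphi_h(x)+hd$ with control zero and*
$$r\le(1+Ch)\sqrt{|d|^2+\eta^2V(x)}+C\varepsilon\eta .$$

*(c) For any $x$, any $u\in U$ and any $v$ in a fixed bounded set, there is a piece starting at $x$ with constant control $u$ whose defect and residual satisfy*
$$Td=g(x)u+v+O(h+Th^{2p}),\qquad r\le\sqrt{|v|^2/T^2+\eta^2V(x)}+C\eta\,(h+1/T).$$

*The pieces in (b) and (c) stay within $Ch$ of $x$.*

Proof: in Section 5.1.

## 5 Proofs of all Theorems

### 5.1 Proof of the Fundamental Lemma

**Structure of the Proof.** We compute the residual of Gauss collocation and write every piece as a perturbation of the collocation polynomial.

**The collocation residual.** Let $z$ be the polynomial of degree $p$ with $z(0)=x$ and $\dot z=f(z)$ at the $p$ Gauss points of $[0,h]$. By [17, Theorem II.1.5 and Lemma II.1.6],

$$z(h)=\varphi_h(x)+O(h^{2p+1}),\qquad \tfrac{d^j}{dt^j}\big(z(t)-\varphi_t(x)\big)=O(h^{p+1-j})\quad(0\le j\le p,\ 0\le t\le h). \tag{4}$$

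The constants depend only on bounds for $f$ and its derivatives. Hence $\frac{d^p}{dt^p}f(z(t))=F(x)+O(h)$. Since $\dot z$ interpolates $f(z)$ at the Gauss points, the interpolation error formula gives

$$(\dot z-f(z))(h\tau)=-\frac{h^p}{p!}\,\ell(\tau)\,\big(F(x)+O(h)\big). \tag{5}$$

**Part (a).** Take $x=x_i$, and set

$$e(t):=y_h(t_i+t)-z(t),\qquad w(\tau):=\dot e(h\tau)-\tfrac1Tg(x_i)u_h(t_i+h\tau).$$

The polynomial $w$ has degree at most $p-1$. By (A.2), its $L^2(\alpha)$-norm equals its $L^2(0,1)$-norm $\|w\|$, and it is $\alpha$-orthogonal to $\ell$. Since $e(0)=0$, we have $|e|\le h(\|w\|+C/T)$. The Lipschitz continuity of $f,g$ and (5) yield

$$R_i=w-\frac{h^p}{p!}\,\ell\,\big(F(x_i)+O(h)\big)+O\big(h\|w\|+h/T\big). \tag{6}$$

Put $\Lambda:=\sqrt{\|w\|^2+\eta^2V(x_i)}$. Orthogonality gives

$$|r_i-\Lambda|\le Ch\,(\Lambda+\eta+1/T). \tag{7}$$

By (4), the mean of $w$ is $s_i+O(h^{2p})$, so $|s_i|\le\|w\|+Ch^{2p}$. As $h\eta+h^{2p}=\varepsilon\eta$, the first inequality follows from (7). The second follows from (6), (7) and $\eta\le h^p$.

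**Part (b).** Add to $z$ the linear function that vanishes at $0$ and produces the required end value. Then $w=d+O(h^{2p})$ is constant. Apply (7), where the term $1/T$ is absent because the control is zero.

**Part (c).** Take the collocation polynomial of the field $f+(gu+v)/T$. Its function $F$ differs from that of $f$ by $O(1/T)$. By (5), the residual with respect to (1) is

$$\frac vT-\frac{h^p}{p!}\,\ell\,\big(F(x)+O(h+1/T)\big).$$

Orthogonality gives the bound on $r$. The exact time-$h$ flows of the two fields differ by $\frac hT(g(x)u+v+O(h))$. Together with (4), this gives the formula for $Td$. ∎

### 5.2 Proof of Theorem 1

**Structure of the Proof.** We first show that defects of size $\eta$ connect any two points of $D$ in time $O(1/\eta)$. This gives a cheap competitor. We then show that each unit of time spent away from equilibria costs at least $c\eta^2$.

**Lemma 6.** *Let (A.3) hold. For small $\gamma>0$ there is an integer $N_0\le C/\gamma$ such that any $a,a'\in D$ are joined by points $a=x_0,\dots,x_{N_0}=a'$ in $D$ with $|x_{i+1}-\varphi_h(x_i)|\le\gamma$.*

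Proof: Normalize the volume so that $|D|=1$. For nonempty Borel $A\subset D$, let $A^\gamma:=\{x\in D:\operatorname{dist}(x,A)<\gamma\}$.

On a bounded connected Lipschitz domain, the Sobolev–Poincaré inequality gives $\|\chi\|_{L^{n/(n-1)}}\le C\|\nabla\chi\|_{L^1}$ for Lipschitz functions $\chi$ that vanish on at least half of the domain. Taking $\chi=(1-\operatorname{dist}(\cdot,A)/\gamma)_+$, we obtain

$$|A^\gamma|\ge|A|+c\gamma|A|^{(n-1)/n}\qquad\text{whenever }|A^\gamma|\le\tfrac12. \tag{8}$$

Let $A_0=\{a\}$, $A_{j+1}=(\varphi_hA_j)^\gamma$ and $\xi_j=|A_j|^{1/n}$. Since $\varphi_h$ preserves volume, $\xi_j$ is nondecreasing. The cone condition gives $\xi_1\ge c\gamma$. So for $j\ge1$, as long as $|A_{j+1}|\le\frac12$, inequality (8) gives

$$\xi_{j+1}\ge\xi_j(1+c\gamma/\xi_j)^{1/n}\ge\xi_j+c'\gamma .$$

Hence $|A_j|>\frac12$ for all $j\ge C/\gamma$. The same holds for the sets $B_0=\{a'\}$, $B_{j+1}=\varphi_{-h}(B_j^\gamma)$. Thus $A_j\cap B_j\ne\emptyset$, which gives a chain of $2j$ steps. ∎

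**The competitor.** Apply Lemma 6 with $\gamma=h\eta$ and join the points by Lemma 5(b). Each piece stays in $Y$ and has $r\le C\eta$. The resulting *transfer* takes time $N_0h\le C/\eta$ and contributes at most $C\eta$ to $Q$.

Part (a) is trivial when $\eta T$ is below a fixed constant. We may therefore assume $N>2N_0$ and $1/T\le\eta$.

Let $(a,a')$ be the anchor pair. By anchoring, the minimizer's value of $Q$ is at most that of any candidate from $a$ to $a'$. For $x\in D$, consider the candidate that transfers from $a$ to $x$, follows the nodes $\varphi_{jh}(x)$ for $N-2N_0$ steps, and transfers to $a'$.

For the minimizer itself, Lemma 5(a) and $1/T\le\eta$ give

$$|d_i|\le2r_i+C\eta,\qquad \eta\sqrt{V(x_i)}\le(1+Ch)\,r_i+C\varepsilon\eta. \tag{9}$$

**Part (b).** By invariance, the mean of $V(\varphi_{jh}x)$ over $j<N-2N_0$ has $\mu$-integral $\int V\,d\mu$. Choose $x\in D$ where this mean is at most $\int V\,d\mu$. Lemma 5(b) with $d=0$ gives

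$$Q\le C\eta+\eta^2T\Big(\int V\,d\mu+C\varepsilon\Big).$$

Now take the root mean square of the second inequality in (9), and use $\frac1N\sum r_i^2=Q/T$.

**Part (a).** Choose $x$ to be the equilibrium and rest there with zero residual. This gives $Q\le C\eta$.

All orbits starting in $Y$ stay in one ball about the origin, of radius $\varrho$ say. Fix $T_1>2p^2\varrho/\delta$. If $x\in Y$ and $V(\varphi_tx)=0$ on $[0,T_1]$, then this orbit segment is a polynomial of degree at most $p$. Markov's inequality gives $|f(x)|\le2p^2\varrho/T_1<\delta$. By compactness,

$$\int_0^{T_1}V(\varphi_tx)\,dt\ge c_0>0\qquad\text{for all }x\in Y\text{ with }|f(x)|\ge\delta .$$

Let $N_1=\lceil T_1/h\rceil$. For $i\le N-N_1$ with $|f(x_i)|\ge\delta$, put $W_i:=h\sum_{j=i}^{i+N_1-1}r_j^2$. We claim that $W_i\ge c_1\eta^2$ for some $c_1=c_1(\delta)\in(0,1]$.

Suppose $W_i\le\eta^2$. By (9), $h\sum_j|d_j|\le C_\delta\eta$ on this window. The discrete Gronwall inequality gives $|x_j-\varphi_{(j-i)h}(x_i)|\le C_\delta\eta$. Therefore $h\sum_jV(x_j)\ge c_0/2$ for small $\varepsilon$. By (9) again,

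$$\eta\sqrt{c_0/2}\le2\sqrt{W_i}+C_\delta\varepsilon\eta ,$$

which proves the claim.

Each interval belongs to at most $N_1$ windows. Adding the last $N_1$ indices, we conclude

$$h\cdot\#\{i:|f(x_i)|\ge\delta\}\le\frac{hN_1Q}{c_1\eta^2}+hN_1\le\frac{C_\delta}\eta .\qquad∎$$

### 5.3 Proof of Theorem 2

**Structure of the Proof.** After an averaging lemma, we prove matching lower and upper bounds for the rescaled objective. Parts (a)–(c) then follow.

Write $\|\cdot\|_N$ for the root mean square over $i<N$, so that $TQ=\|Tr\|_N^2$. Multiplying (2) by $2\omega T/\nu_h$ gives the equivalent objective

$$J_h=(1-\lambda_h)M+\frac{TQ+T|x_0-a|^2}{\nu_h}.$$

Note that $\eta^2T^2=\lambda_h\nu_h$ and $Th^{2p}\le\varepsilon\sqrt{\nu_h}\to0$.

**Preparations.** Let $k(x,\psi):=\max_{u\in U}\psi^{\mathsf T}H'(x)g(x)u$. The support function of $\mathcal U(E)$ is $S(E,\psi)=\langle k(\cdot,\psi)\rangle_E$.

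A proper submersion is a locally trivial fibration, so the orbits and their periods depend smoothly on $E$. Hence $\bar V$ and $G$ are smooth, $G$ is positive definite, and

$$|S(E,\psi)-S(\tilde E,\psi)|\le C|E-\tilde E|\,|\psi|\qquad(E,\tilde E\in\mathcal C). \tag{10}$$

Convex duality gives

$$L(E,\xi)=\max_\psi\big[2\psi^{\mathsf T}\xi-2S(E,\psi)-\psi^{\mathsf T}G(E)\psi\big]. \tag{11}$$

The maximizer is $\psi(E,\xi)=G^{-1}(\xi-\zeta)$, where $\zeta$ is the minimizer in the definition of $L$. It is continuous, grows at most linearly in $\xi$, and satisfies $L=\psi^{\mathsf T}G\psi$.

**Lemma 7.** *Let $x_0,\dots,x_N\in K$ be any points with $\|Td\|_N\le C$, and let $h\to0$, $T\to\infty$.*

*(a) The curves $E_h$ are bounded in $W^{1,2}$. On $(\sigma_i,\sigma_{i+1})$ we have $E_h'=H'(x_i)Td_i$, up to an error that tends to zero in $L^1(0,1)$.*

*(b) If $E_h\to E$ uniformly, then for every continuous $\Psi$ and every $\bar\sigma\in[0,1]$,*
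$$\frac1N\sum_{\sigma_i<\bar\sigma}\Psi(\sigma_i,x_i)\to\int_0^{\bar\sigma}\langle\Psi(\sigma,\cdot)\rangle_{E(\sigma)}\,d\sigma .$$

Proof: Extend $H$ from a neighbourhood of $K$ to a smooth compactly supported map. Since $H(\varphi_hx_i)=H(x_i)$,

$$E_h'=\tfrac Th\big[H(\varphi_hx_i+hd_i)-H(\varphi_hx_i)\big].$$

This is bounded by $C|Td_i|$ and equals $H'(x_i)Td_i+O(h|Td_i|+h|Td_i|^2)$, which proves (a).

Let $\mu$ be a weak limit of the empirical measures of the points $(\sigma_i,x_i)$. For smooth $\chi$, telescoping $\chi(\sigma_{i+1},x_{i+1})-\chi(\sigma_i,x_i)$ gives

$$\frac1N\sum_i(\nabla_x\chi\cdot f)(\sigma_i,x_i)=O(1/T+h+\|d\|_N)\to0 .$$

Applying this to $\chi(\sigma,\varphi_tx)$ shows that $\mu$ is invariant under the flow in $x$. We may therefore replace $\Psi$ in $\int\Psi\,d\mu$ by its long-time average $\langle\Psi(\sigma,\cdot)\rangle_{H(x)}$. The $\sigma$-marginal of $\mu$ is Lebesgue measure, and $\mu$ is carried by $\{H(x)=E(\sigma)\}$. This determines $\mu$ and proves (b). ∎

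**Lower bound.** Consider candidates with $J_h\le C$. Since $M$ is bounded on $Y\times Y$, we have $TQ\le C\nu_h$ and $x_0\to a$. Lemma 5(a) and Minkowski's inequality give

$$\Big(\|Ts\|_N^2+\lambda_h\nu_h\,\frac1N\sum_iV(x_i)\Big)^{1/2}\le(1+Ch)\sqrt{TQ}+Ch+C\varepsilon\sqrt{\nu_h}. \tag{12}$$

In particular, $\|Td\|_N\le C$. Suppose the nodes lie in $K$. By Lemma 7(a), a subsequence of $E_h$ converges to some $E$, uniformly and weakly in $W^{1,2}$.

For continuous $\psi$, write $\psi_i=\psi(\sigma_i)$. Since $\bar u_i\in U$,

$$|Ts_i|^2\ge2\psi_i^{\mathsf T}H'(x_i)Td_i-2k(x_i,\psi_i)-|H'(x_i)^{\mathsf T}\psi_i|^2 .$$

Average over $i$ and apply Lemma 7. Then let $\psi$ tend to $\psi(E,E')$ in $L^2$. By (11),

$$\liminf\|Ts\|_N^2\ge\int_0^1L(E,E')\,d\sigma. \tag{13}$$

Lemma 7 also gives $\frac1N\sum V(x_i)\to\int\bar V(E)$. We obtain $\liminf J_h\ge I(E)$ in every case:

- If $\nu>0$, this follows directly from (12) and (13).
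- If $\nu=0$, then (12) and (13) give $E'\in\mathcal U(E)$. For $\lambda=0$ nothing more is needed.
- If $\nu=0<\lambda$, then $h=o(\sqrt{\nu_h})$ by hypothesis. So (12) also gives $\liminf TQ/\nu_h\ge\lambda\int\bar V(E)$.

**Upper bound.** Let $I(E)<\infty$. The constant curve is one such $E$. We show that $\limsup\min J_h\le I(E)$, where the minimum is over candidates with nodes in $K$.

If $\nu=0$, then $E$ lies in $\mathcal R\subset\operatorname{int}\mathcal C$. If $\nu>0$, contracting $E$ slightly toward $H(a)$ changes $I(E)$ arbitrarily little. We may thus assume that $E$ keeps a distance $3\delta_0>0$ from $\partial\mathcal C$.

Write $E'=\zeta+G(E)\psi$, with $\psi=\psi(E,E')$ and $\zeta\in\mathcal U(E)$. Given $\delta>0$, choose a continuous $\tilde\psi$ with $\|\tilde\psi-\psi\|_{L^2}\le\delta$. If $\nu=0$, take $\tilde\psi=\psi=0$.

Start at $x_0=a$ and apply Lemma 5(c) repeatedly, with

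$$\Delta_i:=E(\sigma_i)-H(x_i),\qquad u_i\in\operatorname*{arg\,max}_{u\in U}\Delta_i^{\mathsf T}H'(x_i)g(x_i)u,\qquad v_i:=H'(x_i)^{\mathsf T}\tilde\psi(\sigma_i).$$

From the first index $j$ with $|\Delta_j|\ge\delta_0$ onward, use $u_i=v_i=0$ instead. Put $j=N$ if there is no such index. Before $j$, each step changes $H$ by $O(1/N)$. After $j$, the total change is $O(Th^{2p})\to0$. So the nodes stay in $K$, the pieces stay in $Y$, and $Td_i$ is uniformly bounded.

Any subsequence has a further subsequence with $E_h\to\tilde E$ uniformly and $\sigma_j\to\sigma^*$. Put $\Delta=E-\tilde E$. Integrate $(E-E_h)^{\mathsf T}(E'-E_h')$ and pass to the limit with Lemma 7. For $\sigma\le\sigma^*$ we get

$$\tfrac12|\Delta(\sigma)|^2=\int_0^\sigma\Big[\Delta^{\mathsf T}\zeta-S(\tilde E,\Delta)+\Delta^{\mathsf T}\big(G(E)\psi-G(\tilde E)\tilde\psi\big)\Big].$$

By $\Delta^{\mathsf T}\zeta\le S(E,\Delta)$ and (10), the integrand is at most $C(1+|\psi|)|\Delta|^2+C|\psi-\tilde\psi|^2$. Gronwall's inequality gives $|\Delta|\le C_E\delta$ on $[0,\sigma^*]$, with $C_E$ independent of $\delta$.

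Choose $\delta$ with $C_E\delta<\delta_0$. The switch then eventually does not occur, since otherwise $|\Delta(\sigma^*)|\ge\delta_0$. Lemma 5(c) gives

$$\sqrt{TQ}\le\Big(\|v\|_N^2+\lambda_h\nu_h\,\frac1N\sum_iV(x_i)\Big)^{1/2}+o(\sqrt{\nu_h}).$$

By Lemma 7,

$$\limsup J_h\le(1-\lambda)\bar M(\tilde E(1))+\lambda\int_0^1\bar V(\tilde E)+\frac1\nu\int_0^1\tilde\psi^{\mathsf T}G(\tilde E)\tilde\psi ,$$

where the last term is absent if $\nu=0$. Since $|\tilde E-E|\le C_E\delta$, the right-hand side tends to $I(E)$ as $\delta\to0$, uniformly over the subsequences.

**Part (a).** The two bounds give the compactness and the minimality of the limits. By Lemma 5(a), the exactly integrated squared residual is at most $C(Q+Th^{2p}+h^2/T)$, which tends to zero.

**Part (b).** By the upper bound, global minimizers have $J_h\le C$. So $x_0\to a$, and (12) gives $\|Ts\|_N\to0$. In particular, $\max_ih|d_i|\to0$.

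Let $3\delta_0=\operatorname{dist}(\mathcal R,\partial\mathcal C)$. Suppose the nodes leave $K$ along a subsequence. Then there is a first index $j$ with $\operatorname{dist}(H(x_j),\mathcal R)\ge\delta_0$, and $x_0,\dots,x_j\in K$. For $i\ge j$, replace $x_i$ by $\varphi_{(i-j)h}(x_j)$ and $\bar u_i$ by zero.

The proof of (13) used only $x_i\in K$, $\bar u_i\in U$ and $\|Td\|_N\le C$, so it applies to the modified points. Their limit curve solves the inclusion in (3) but ends at distance at least $\delta_0$ from $\mathcal R$. This is a contradiction.

**Part (c).** Suppose a minimizer satisfies $E'\in\mathcal U(E)$. Then it lies in $\operatorname{int}\mathcal C$. For smooth $\theta$, inequality (10) gives

$$L(E+\delta\theta,E'+\delta\theta')=O(\delta^2). \tag{14}$$

For compactly supported $\theta$, the first variation of $I$ is therefore $\lambda\int\nabla\bar V(E)\cdot\theta$. It must vanish, which forces $\nabla\bar V(H(a))=0$, contrary to the hypothesis. ∎

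### 5.4 Proof of Theorem 3

**Part (a).** The hypotheses give $\nu=\lambda=0$. Apply Theorem 2(a),(b).

**Part (b).** We use one family of problems, with a parameter $c>0$. Let $f(y)=(-y_2,y_1)$ and $g=(0,1)^{\mathsf T}$, cut off far from $Y=[-5,5]^2$. Let

$$U=[-1,1],\qquad |a|=2,\qquad M=-c\min\{|y(T)|,4\}.$$

Assumption (A.4) holds with $O=\{0<|y|<5\}$, $H=|y|$, $\mathcal U=[-2/\pi,2/\pi]$ and $\mathcal C=[1,3]$. We have $\bar V=E^2$, and the unique solution of (3) is $E^\star(\sigma)=2+2\sigma/\pi$. Assumption (A.3) holds with $D=\{|y|\le4\}$, and every candidate is anchored in $D$.

Consistency gives $E_h\to E^\star$. We exclude each of the following cases along subsequences.

1. *$\eta T\to\infty$.* By Theorem 1(a), most nodes satisfy $|x_i|<1$, so they lie outside $K$.

2. *$\eta T$ is bounded and $\omega T\to\infty$.* The nodes $(1+\sigma_i/2)\varphi_{t_i}(a)$ have $|d_i|=1/T$. Lemma 5(b) gives a candidate with $b=0$, $M=-3c$ and $TQ\le C$. Hence the minimizer has $|x_N|\ge3-o(1)$, whereas $E^\star(1)<3$.

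3. *$\nu_h\to\nu\in(0,\infty)$ and $\lambda_h\to\lambda$.* The global minimizers have their nodes in $K$, so $E^\star$ minimizes $I$ by Theorem 2(a). By (14),
$$-(1-\lambda)c\,\theta(1)+2\lambda\int_0^1E^\star\theta\,d\sigma=0$$
for all smooth $\theta$ with $\theta(0)=0$. This forces both $\lambda=0$ and $\lambda=1$.

Hence $\nu_h\to0$, which means $\eta T\to0$ and $\omega T\to0$.

Finally, let $\eta T/h\to\infty$, and suppose $\lambda_h\to\lambda>0$ along a subsequence. By Theorem 2(a), $I(E^\star)$ is at most the value of $I$ at the constant curve. That is,

$$\lambda\int_0^1\big((E^\star)^2-4\big)\,d\sigma\le(1-\lambda)\,\frac{2c}\pi .$$

This fails for small $c$. Thus $\lambda_h\to0$, which is equivalent to $\eta^2T/\omega\to0$. ∎

## 6 Conclusions

To leading order, QPM is Gauss collocation with softened constraints and an added running cost $\eta^2|y^{(p+1)}|^2/(2\omega)$. A conservative drift offers no resistance to this cost, so it takes over after a time of order $1/\eta$. For standard QPM that time is of order $h^{-p}$, and no penalty parameter extends it. Moving quadrature weight onto the $p$ Gauss points gives convergence on every horizon $T=o(h^{-2p})$.

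The results concern uniform meshes and problems without algebraic constraints. Theorem 1 describes global minimizers, and a local solver may return a different point on a nonconvex problem. We have not examined whether the weights of Corollary 4 retain the robustness on singular arcs and high-index constraints that is reported in [1].
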